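# ON FINITE STATE MARKOV GAMES WITH COMPACT CONTROL SETS AND TIME-DEPENDENT GAINS: A UNIFORM AVERAGING THEOREM

Claude

*Autonomous unpublished manuscript*

**1.** This paper concerns the average gain per step in finite state Markov processes with compact control sets, controlled by one player or by two opposed players. The transition functions are fixed, but the gain function changes from step to step according to a known schedule.

For gains that do not change, Fainberg [1] proved that a single controller has a stationary optimal strategy if each set of transition probabilities has finitely many extreme points. That theorem needs no recurrence assumption and asks only upper semi-continuity of the gains. It suggests the question of how much the gains may also vary in time. With one controller and unchanging gains, the average values converge for arbitrary control sets (see [2]). With two players, they converge and can be guaranteed in long games when the control sets are finite [3], [4], or the transitions are separable and definable [5]. For general compact control sets they may oscillate [6].

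The closest results for changing gains concern random schedules. Kingman's theorem gives the growth of the largest and the smallest coordinate of the value vector [7]; see also [8]. Bousch and Mairesse [9] obtained almost sure convergence of all coordinates for uniformly topical maps, which cover games with perfect information and deterministic moves; see also [10]. Independent random gains on a lattice are studied in [11], [12].

Here the schedule is an individual sequence, taking values in a finite list of gain functions. No recurrence or mixing condition is imposed on the transitions. We prove the following.

(i) Two schedules of length $n$ whose block frequencies are close enough to the same totally ergodic law give values that differ by at most $\varepsilon n$. The required closeness is *the same for all games with $s$ states and gains bounded by 1*, whatever the control sets and transition probabilities. The result applies even to games whose average values have no limit. If frequencies are counted along the multiples of a certain integer $D(s)$, ergodicity suffices (Sections 3 and 4).

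(ii) Under the two-player form of Fainberg's condition on extreme points, every schedule with such limiting frequencies gives a uniform value. Each player can guarantee it to within $\varepsilon$ by looking a bounded number of steps ahead. With perfect information, in particular with one controller, optimal Markov strategies exist (Section 5).

(iii) Total ergodicity is necessary. For every other stationary law, some schedule with these frequencies deprives some finite game of a limit value (Section 6).

The proof of (i) uses neither convexity nor semi-algebraicity. It combines an inequality for inexact orbits of nonexpansive maps with an induction on the number of states.

**2.** Let $X=\{1,\dots,s\}$. In the state $x$ the players have compact metric control sets $A_x$ and $B_x$, and the transition function $p_x(\cdot\,|a,b)$ is continuous. For each letter $i$ of a finite alphabet $I$ there are continuous gain functions $q^i_x(a,b)$ with $|q^i_x|\le1$. Where $B_x$ is a single point, upper semi-continuity of $q^i_x$ suffices. These data will be called a *game*. A game has *perfect information* if in each state one of the two control sets is a single point.

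A *schedule* is a sequence $\omega=i_1i_2\dots$ of letters. At step $t$ the players know the schedule and the earlier states and controls. They choose $a_t$ and $b_t$ simultaneously, possibly at random. For strategies $\pi,\sigma$ put

$$W_x(n,\pi,\sigma)=\frac1n\,\mathbf E_x^{\pi,\sigma}\sum_{t=1}^n q^{i_t}_{x_{t-1}}(a_t,b_t).$$

The first player maximizes this quantity and the second minimizes it. For $z\in R^s$ let

$$(T_iz)_x=\operatorname{val}\Big[q^i_x(a,b)+\sum_y p_x(y|a,b)z_y\Big],$$

the value being taken in mixed controls. For a word $w=i_1\dots i_n$ write $|w|=n$ and $T_w=T_{i_1}\circ\dots\circ T_{i_n}$. By backward induction, $V(w)=T_w0$ is the vector of values of the total gain. We write $V_n(\omega)=V(i_1\dots i_n)$.

Let $\max z$ and $\min z$ be the extreme coordinates of $z$. Put $\operatorname{sp}z=\max z-\min z$ and $\|z\|=\max_x|z_x|$. A map $T:R^s\to R^s$ is *topical* if it preserves order and commutes with the addition of constants. Such a map satisfies $\max(Tz'-Tz)\le\max(z'-z)$, and so is nonexpansive in $\|\cdot\|$. The maps $T_i$ of a game are topical. Since the transitions do not depend on the letter, $\|T_iz-T_jz\|\le2$ for all $z$.

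Given an integer $D$, cut words from the left into *syllables* of $D$ letters, ignoring an incomplete last syllable. Let $\nu$ be the law of a stationary sequence of syllables. A word with $n$ syllables is *$\delta$-typical* for $\nu$ if:

- $n\ge1/\delta$;
- for every $k\le1/\delta$, the empirical distribution of its $n-k+1$ strings of $k$ consecutive syllables is within $\delta$, in total variation, of the corresponding marginal of $\nu$.

A schedule is *$\nu$-generic* if, for every $\delta>0$, all its sufficiently long initial words are $\delta$-typical. When $D=1$ we say that the schedule *has frequencies* $\nu$. A stationary law is *totally ergodic* if it is ergodic for every power of the shift. The digits of any normal number and any Sturmian sequence have totally ergodic frequencies.

**3.** The first lemma says that a closed inexact orbit can only rarely move much faster than its mean error, once a bounded period has been removed.

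**Lemma 1.** *There are an integer $d=d(s)$ and a constant $C=C(s)$ with the following property. Let $G:R^s\to R^s$ be nonexpansive and let $F=G^d$. Then, for every $M>0$ and all points $z_0,\dots,z_n$ with $z_n=z_0$,*

$$\#\{k<n:\|Fz_k-z_k\|>M\}\le\frac CM\sum_{k<n}\|z_{k+1}-Fz_k\|. \tag{1}$$

For exact orbits this is the known boundedness of the periods of such maps. The second step below adapts the additive chains used in that theory (see [13], Chapter 4).

PROOF. Let $(u_k)_{k\in Z}$ be any periodic sequence in $R^s$, and put $e_k=\|u_{k+1}-Gu_k\|$. Let $\mathbf P$ and $\mathbf E$ refer to an index $k$ uniformly distributed over a period, and put $\bar e=\mathbf Ee_k$. Call a function $Y(k)$ *small* if $\mathbf P(Y>M)\le C'\bar e/M$ for all $M>0$, with $C'$ depending only on $s$. Shifts of small functions are small. So are sums and maxima of a number of them bounded in terms of $s$.

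Put $a_j(k)=\|u_k-u_{k-j}\|$. Then

$$a_j(k+1)-a_j(k)\le e_k+e_{k-j}. \tag{2}$$

The left side has mean zero, and therefore

$$\mathbf E|a_j(k+1)-a_j(k)|\le4\bar e. \tag{3}$$

Let $\Lambda$ be the set of the $r=2s$ functionals $z\mapsto\pm z_x$.

*First step.* We show that, for $m$ bounded in terms of $s$, the function

$$Y_m(k)=\min_{1\le j\le r}\,[a_{2jm}(k)-a_{jm}(k)]$$

is small. It suffices to treat $m=1$. Indeed, the $m$ sequences $(u_{km+i})_k$ are inexact orbits of $G^m$, whose mean errors average to at most $m\bar e$.

For $c>\bar e$ define

$$\Phi_c(k)=\max_{\ell\in\Lambda,\ j\ge0}\Big[\ell(u_k-u_{k-j})+\sum_{i=k-j}^{k-1}e_i-cj\Big].$$

The maximum is attained. By (2), $\Phi_c(k+1)\le\Phi_c(k)+2e_k$. Since $\Phi_c$ is periodic, the function

$$H_c(k)=\sum_{i=k}^{k+r-1}|\Phi_c(i+1)-\Phi_c(i)|$$

has mean at most $4r\bar e$.

Let $M>\bar e$, and suppose that

$$Y_1(i)>2rM\qquad\text{for } k\le i\le k+r. \tag{4}$$

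Fix $c\in[M,2M]$ and choose a maximizing pair $(\ell,j)$ at each of these $r+1$ times. Every chosen $j$ is at least $r$. For if $1\le j<r$, comparison with $2j$ gives $a_{2j}-a_j\le cj$, and if $j=0$, then $a_2\le2c$. Both contradict (4).

Two of the times, $k_1<k_2$, have the same $\ell$. The maximizing interval at $k_1$ can be prolonged to $k_2$, and the one at $k_2$ can be cut at $k_1$. Hence

$$\Phi_c(k_2)-\Phi_c(k_1)=\ell(u_{k_2}-u_{k_1})+\sum_{i=k_1}^{k_2-1}e_i-c(k_2-k_1).$$

Thus $c$ lies within $H_c(k)$ of a set of at most $r^3$ numbers, and this set does not depend on $c$. The mean distance from a point of $[M,2M]$ to such a set is at least $M/(4r^3)$. Averaging over $c$ and $k$ shows that (4) has probability at most $16r^4\bar e/M$. For $M\le\bar e$ this bound is trivial. So $\min_{k\le i\le k+r}Y_1(i)$ is small, and by (3) so is $Y_1$.

*Second step.* By Ramsey's theorem, choose $R$ so that every colouring of the pairs of $\{1,\dots,R\}$ in $(r2^r)^r$ colours has a monochromatic triangle. By (3), the function

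$$\eta(k)=\max\{|a_j(i)-a_j(k)|:\ j\le2rR,\ |i-k|\le2rR\}$$

is small. Fix $k$, relabel it as $0$, and omit it from the notation. Put

$$\Lambda(h)=\{\ell\in\Lambda:\ \ell(u_h-u_0)\ge a_h-5\eta\}.$$

Colour the pair $p<p'$ by recording, for each $j\le r$, the set $\Lambda(j(p'-p))$ and one functional that attains the norm of $u_{jp'}-u_{jp}$.

Let $p<p'<p''$ be a monochromatic triangle. Fix $j\le r$ and put $m=p'-p$, $h=jm$, $h'=j(p''-p')$. One functional attains all three norms, so $a_{h+h'}\ge a_h+a_{h'}-3\eta$. If $\ell$ attains the norm of $u_{h'}-u_{-h}$, it follows that

$$\ell(u_{h'}-u_0)\ge a_{h'}-5\eta,\qquad \ell(u_0-u_{-h})\ge a_h-5\eta.$$

Thus $\ell\in\Lambda(h')=\Lambda(h)$, and

$$a_{2h}\ge\ell(u_h-u_{-h})-\eta\ge2a_h-11\eta.$$

This holds for every $j\le r$ with the same $m$. Consequently, at every $k$,

$$\min_{1\le h\le rR}a_h\le\max_{1\le m\le R}Y_m+11\eta,$$

and the left side is small. Take $d=(rR)!$. For each $h\le rR$ we have $a_d(k)\le\sum_{0\le i<d/h}a_h(k-ih)$. By (3), $a_d$ is small.

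Finally, let $u_{kd+i}=G^iz_k$ for $0\le k<n$ and $0\le i<d$, extended with period $nd$. Then $nd\,\bar e$ is the sum in (1), and

$$\|Fz_k-z_k\|\le a_d((k+1)d)+e_{(k+1)d-1}.$$

This gives (1). ∎

A map $F$ that satisfies (1) with the constant $C(s)$, for all $M$ and all closed sequences, will be called *regular*. Regularity is preserved by pointwise limits and by conjugation with translations.

**4.** From now on syllables have length $D=D(s)=d(1)d(2)\cdots d(s)$.

**Theorem 1.** *Let $\nu$ be a stationary ergodic law of syllables, and let $\varepsilon>0$. There is $\delta>0$, depending only on $s,I,\nu,\varepsilon$, with the following properties.*

(a) *Let $T_i$, $i\in I$, be any topical maps of $R^s$ with $\sup_z\|T_iz-T_jz\|\le K$ for all $i,j$. If $w,w'$ are $\delta$-typical words of $nD$ letters, then for every $z$*

$$\|T_wz-T_{w'}z\|\le\varepsilon\,(Kn+\|T_wz-z\|). \tag{5}$$

(b) *In every game with $s$ states, any two $\delta$-typical words of the same length satisfy $\|V(w)-V(w')\|\le\varepsilon|w|$.*

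PROOF. In a game $K=2$ and $\|T_w0\|\le|w|$, and deleting an incomplete last syllable changes $V$ by at most $D$. Hence (b) follows from (a), applied with a smaller $\varepsilon$.

Time reversal preserves stationarity and ergodicity. In proving (a) we may therefore apply the maps in the order in which the letters are written. We do so for the rest of this proof.

We use induction on $s$, for all alphabets at once. For $s=1$ the maps are translations, and the left side of (5) is at most $2\delta DKn$.

Let $s\ge2$, $d=d(s)$ and $D'=D(s-1)$. Pass to the alphabet $J=I^d$, in which a syllable has $D'$ letters. Fix $j_0\in J$ consisting of one letter repeated $d$ times. By Lemma 1, $T_{j_0}$ is regular. After a change of scale it suffices to prove (5), with $K=1$, for every *system*. By a system we mean a family $(T_j)_{j\in J}$ of topical maps at mutual distances at most $1$, for which $F=T_{j_0}$ is regular.

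For words $u,u'$ of $m$ letters of $J$,

$$\max(T_{u'}z'-T_uz)\le\max(z'-z)+m. \tag{6}$$

Call a point $z$ *$M$-slow* if $\|T_jz-z\|\le M$ for all $j$. Such a point satisfies $\|T_uz-z\|\le Mm$.

Let $w$ have $n$ syllables, and let $z_k$ be the image of $z$ under the first $k$ of them. Apply (1) to the letter-by-letter orbit, with its last point replaced by $z$. For $M>1$ this gives

$$\#\{k<n:\ z_k\text{ is not }M\text{-slow}\}\le\frac{C}{M-1}\,(D'n+\|z_n-z\|). \tag{7}$$

Given $\eta>0$, the theorems of Birkhoff and Egorov provide a set of sequences of $\nu$-measure greater than $1-\eta$ on which each block frequency converges uniformly. Let $\mathcal W_\eta$ be the set of initial strings of syllables of these sequences. It has three properties:

- It contains the initial strings of its members.
- For each $\delta$, all its sufficiently long members are $\delta$-typical.
- For fixed $L$ and small enough $\delta$, a $\delta$-typical word with $n$ syllables has at most $2\eta n$ positions that are not followed by a member of $\mathcal W_\eta$ with $L$ syllables.

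The induction hypothesis enters through the next lemma.

**Lemma 2.** *For all $M,\eta>0$ there is $\delta>0$ such that the following holds in every system. Let $z,z'$ be $M$-slow, let $u,u'$ be $\delta$-typical words of $L$ syllables, and suppose that $\operatorname{sp}(z'-z)\ge4MD'L$. Then*

$$\operatorname{sp}(T_{u'}z'-T_uz)\le\operatorname{sp}(z'-z)+\eta L.$$

PROOF. Add a constant to $z'$ so that $\max(z'-z)=0$. By symmetry it suffices to show that $T_{u'}z'\le T_uz+\eta L/2$. Number the coordinates so that $z'-z$ is largest at coordinate $1$ and smallest at coordinate $s$.

Put $\rho=MD'L$. The orbits of $z$ under $u$ and of $z'$ under $u'$ stay within $\rho$ of their starting points. Since $z'_s\le z_s-4\rho$, the desired inequality holds at coordinate $s$.

Let $c$ be the midpoint of $z_s-z_1$ and $z'_s-z'_1$. The first of these numbers exceeds the second by at least $4\rho$. Thus every point $y$ of the first orbit and every point $y'$ of the second satisfy

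$$y_s\ge y_1+c,\qquad y'_s\le y'_1+c. \tag{8}$$

Let a bar denote deletion of the last coordinate. For $h\in R^{s-1}$ define

$$S_jh=\overline{T_j(h,\,h_1+c)}.$$

These maps are topical and at mutual distances at most $1$. By (8) and monotonicity,

$$\overline{T_uz}\ge S_u\bar z,\qquad \overline{T_{u'}z'}\le S_{u'}\bar z',\qquad S_{j_0}\bar z\le\bar z+M,\qquad S_{j_0}\bar z'\ge\bar z'-M. \tag{9}$$

The continuous map $h\mapsto(S_{j_0}h\vee\bar z')\wedge\bar z$ has a fixed point $v$ in the box $\bar z'\le h\le\bar z$. If $(S_{j_0}v)_x>v_x$, then $v_x=z_x$, and so

$$(S_{j_0}v)_x\le(S_{j_0}\bar z)_x\le v_x+M.$$

The case $(S_{j_0}v)_x<v_x$ is symmetric. Hence $\|S_{j_0}v-v\|\le M$, and $\|S_uv-v\|\le(M+1)D'L$.

Apply the induction hypothesis with the alphabet $J$. It gives $\|S_uv-S_{u'}v\|\le\eta L/2$ for a $\delta$ that does not depend on the maps $S_j$. By (9),

$$\overline{T_{u'}z'}\le S_{u'}v\le S_uv+\eta L/2\le\overline{T_uz}+\eta L/2.\qquad∎$$

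**Lemma 3.** *For every system and every $\varepsilon>0$ there is $\delta>0$, possibly depending on the system, such that $\|T_w0-T_{w'}0\|\le\varepsilon n$ for all $\delta$-typical words $w,w'$ of $n$ syllables.*

PROOF. We first bound the span. Let $z_k,z'_k$ be the orbits of $0$ under $w,w'$, and fix $\eta>0$. Their endpoints have norm at most $D'n\max_j\|T_j0\|$. By (7) we can choose $M$ so that each orbit has at most $\eta n$ positions that are not $M$-slow. Then choose $L$ so large that the members of $\mathcal W_\eta$ with $L$ syllables are typical enough for Lemma 2.

We move along the words in the manner of [14]. Suppose that at position $k$ both $z_k$ and $z'_k$ are $M$-slow, and that the next $L$ syllables of each word form a member of $\mathcal W_\eta$. Then advance by $L$ syllables. Otherwise advance by one.

For small $\delta$ there are at most $6\eta n$ moves of the second kind. By (6), each raises $\operatorname{sp}(z'_k-z_k)$ by at most $2D'$. By Lemma 2 and (6), a move of the first kind either raises the span by at most $\eta L$, or leaves it at most $(4M+2)D'L$. Hence

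$$\operatorname{sp}(z'_n-z_n)\le(4M+2)D'L+(12D'+1)\eta n.$$

Since $n\ge1/\delta$, for any $\gamma>0$ and all small enough $\delta$ we obtain

$$\operatorname{sp}(T_w0-T_{w'}0)\le\gamma n. \tag{10}$$

It remains to control the additive constant. The functions $\max T_w0$ and $-\min T_w0$ are subadditive under concatenation of words, and are $O(|w|)$. By Kingman's theorem [15], their averages per syllable converge $\nu$-almost surely and in the mean to constants $g^+$ and $-g^-$. Fix a $\nu$-generic sequence along which both convergences hold. Let $w^0$ be its initial word of $n$ syllables.

Choose $k$ so that the $\nu$-mean of $\max T_u0$, over words $u$ of $k$ syllables, is less than $(g^++\gamma/2)k$. Cut $w$ into such words in each of the $k$ possible phases, use subadditivity, and average over the phases (a standard argument; cf. [16]). Treat the minimum in the same way. For small $\delta$ this gives

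$$\max T_w0\le(g^++\gamma)n,\qquad \min T_w0\ge(g^--\gamma)n.$$

For large $n$, the vector $e=T_w0-T_{w^0}0$ therefore satisfies

$$\min e\le\max T_w0-\max T_{w^0}0\le2\gamma n,$$

$$\max e\ge\min T_w0-\min T_{w^0}0\ge-2\gamma n.$$

Together with (10), applied to $w$ and $w^0$, this gives $\|e\|\le3\gamma n$. The same holds for $w'$. Take $\gamma=\varepsilon/6$. ∎

To finish the proof of Theorem 1, we remove the dependence of $\delta$ on the system. Choose $\eta$ and $M$ so that

$$4\eta D'\le\varepsilon/3,\qquad C(D')^2/(M-1)\le\varepsilon/3.$$

Let $\mathcal R$ be the set of systems for which $0$ is $M$-slow. Regularity passes to limits, so by the Arzelà–Ascoli theorem $\mathcal R$ is compact for locally uniform convergence. By Lemma 3, each $S\in\mathcal R$ admits an $L$ such that

$$\|S_u0-S_{u'}0\|<\varepsilon L/3\quad\text{for all }u,u'\in\mathcal W_\eta\text{ with }L\text{ syllables}. \tag{11}$$

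For fixed $L$ this is an open condition on $S$. Hence there is $L^*$ such that every $S\in\mathcal R$ satisfies (11) with some $L\le L^*$.

Now take any system and any $z$, and let $z_k,z'_k$ be the orbits of $z$ under $w,w'$. Suppose that $z_k$ is $M$-slow, and that the next $L^*$ syllables of each word form a member of $\mathcal W_\eta$. The system $S_jh=T_j(z_k+h)-z_k$ then belongs to $\mathcal R$. Advance by a length $L\le L^*$ for which it satisfies (11). If $u,u'$ are the words just read, then

$$\|z'_{k+L}-z_{k+L}\|\le\|z'_k-z_k\|+\|T_{u'}z_k-T_uz_k\|\le\|z'_k-z_k\|+\varepsilon L/3.$$

At any other position advance by one syllable, which increases the distance by at most $D'$. For $\delta$ small in terms of $\eta$ and $L^*$ alone, (7) yields

$$\|z'_n-z_n\|\le\frac{\varepsilon n}3+D'\Big(4\eta n+\frac C{M-1}\,(D'n+\|z_n-z\|)\Big)\le\varepsilon\,(n+\|z_n-z\|).$$

This completes the induction. ∎

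**Corollary.** *Suppose that in a given game $V_n(\omega)/n$ converges for every periodic schedule. Then it converges for every schedule that is generic for an ergodic law $\nu$ of syllables, and the limit depends only on $\nu$. In particular, this holds for one controller with arbitrary compact control sets.*

Indeed, let $\delta$ correspond to $\varepsilon$ in Theorem 1, and repeat periodically a sufficiently long $\delta/4$-typical word made of whole syllables. All long initial words of this periodic schedule are $\delta$-typical. So, for every $\nu$-generic $\omega$, all limit points of $V_n(\omega)/n$ lie within $\varepsilon$ of one vector. With one controller, a periodic schedule gives a homogeneous process on a larger finite state space, whose average values converge by [2].

**5.** We turn to strategies, under the following condition.

(P) *For each $x$, all the functions $b\mapsto p_x(\cdot\,|a,b)$, $a\in A_x$, are convex combinations of finitely many of them. The same holds with the players interchanged.*

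With one controller, this is the condition on extreme points in [1]. It holds whenever the control sets are finite. The next lemma is a two-player form of the approximation in [1], Lemma 7; a related approximation is used in [5].

**Lemma 4.** *Assume* (P), *and let $0<\varepsilon<1$. For each $x$ there is a finite set $A'_x$ of mixed controls with the following property. Every mixed control of the first player can be replaced by a mixture from $A'_x$ that has the same transitions against every $b$, and whose gain is smaller by at most $\varepsilon$ for every $b$ and every letter. There are corresponding sets $B'_x$ for the second player.*

PROOF. For a mixed control $\alpha$, let $y(\alpha)$ be the function $b\mapsto p_x(\cdot\,|\alpha,b)$. The map $y$ is weakly continuous, and its range is a polytope $Y$. Put $\gamma=\varepsilon/3$. Since $Y$ is a polytope, $(1-\gamma)y(\alpha)+\gamma Y$ is a neighbourhood of $y(\alpha)$ in $Y$.

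So every $\alpha'$ close to $\alpha$ has the same transitions as some $(1-\gamma)\alpha+\gamma\alpha''$, where $\alpha''$ is carried by the finitely many controls in (P). In a smaller neighbourhood we also have, for all $i$ and $b$,

$$q^i_x(\alpha',b)\le q^i_x(\alpha,b)+\gamma\le q^i_x\big((1-\gamma)\alpha+\gamma\alpha'',b\big)+3\gamma.$$

Finitely many such neighbourhoods cover the compact set of mixed controls. Let $A'_x$ consist of their centres and the controls in (P). ∎

**Theorem 2.** *Assume* (P), *and let $\nu$ be a stationary ergodic law of syllables. There is a vector $g\in R^s$ with the following properties.*

(a) *For each $\varepsilon>0$ there are an integer $N$ and strategies $\pi_\varepsilon,\sigma_\varepsilon$ that read the schedule at most $N$ steps ahead and have the following guarantee. For every $\nu$-generic $\omega$ there is $n_0$ such that*

$$W_x(n,\pi_\varepsilon,\sigma)\ge g_x-\varepsilon,\qquad W_x(n,\pi,\sigma_\varepsilon)\le g_x+\varepsilon$$

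*for all $n\ge n_0$, all $x$, and all strategies $\pi,\sigma$.*

(b) *If the game has perfect information, then for every $\nu$-generic $\omega$ there are randomized Markov strategies $\pi^*,\sigma^*$ such that, for all $x$,*

$$\liminf_{n\to\infty}\,\inf_\sigma W_x(n,\pi^*,\sigma)\ \ge\ g_x\ \ge\ \limsup_{n\to\infty}\,\sup_\pi W_x(n,\pi,\sigma^*).$$

PROOF. Fix $0<\varepsilon<1$. Let $T'_i$ be the operators of the finite game with control sets $A'_x,B'_x$. By Lemma 4, a mixed control that is optimal in $T'_iz$ guarantees $T'_iz-\varepsilon$ against all controls of the original opponent. Let $\delta<1$ correspond to $\varepsilon/3$ in Theorem 1.

Choose $L\ge2/\delta$ so large that a word of $L$ syllables fails to be $\delta/2$-typical with $\nu$-probability less than $\varepsilon\delta/4$. Put $N=LD$, and cut the schedule into consecutive *blocks* of $N$ letters. If a block is not $\delta$-typical, then none of its forward shifts by at most $\delta L/4$ syllables is $\delta/2$-typical. Hence, in a generic schedule, the blocks that are not $\delta$-typical have upper density at most $\varepsilon$.

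Put $\Delta_k=2\varepsilon$ if block number $k$ is $\delta$-typical, and $\Delta_k=3$ otherwise. Then

$$\limsup_{m\to\infty}\frac1m\sum_{k<m}\Delta_k\le5\varepsilon. \tag{12}$$

Fix one $\delta$-typical word $u_0$ of $N$ letters. For $\lambda>0$, the contraction principle gives a unique solution $z^\lambda$ of

$$T'_{u_0}z^\lambda=(1+\lambda)z^\lambda.$$

Put $g^\lambda=\lambda z^\lambda/N$, so that $\|g^\lambda\|\le1$. As in [3], $g^\lambda$ is a bounded semi-algebraic function of $\lambda$, and so has a Puiseux expansion at $0$. Thus it has a limit $g^0$, and $\|dg^\lambda/d\lambda\|=O(\lambda^{\beta-1})$ for some $\beta\in(0,1)$.

By (5), every $\delta$-typical block $u$ satisfies

$$\|T'_uz^\lambda-T'_{u_0}z^\lambda\|\le\varepsilon N\quad\text{for all }\lambda>0.$$

Any other block satisfies the same inequality with $2N$ on the right.

Let $\xi_k$ be the state and $\mathcal F_k$ the history at the start of block $k$. Let $r_k$ be the average gain in that block plus $\Delta_k$, so that $-1\le r_k\le4$. Suppose that during the block the first player plays optimally in the finite game with final reward $z^\lambda$. Then, against any opponent,

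$$\mathbf E\big[g^\lambda(\xi_{k+1})-g^\lambda(\xi_k)+\lambda\,(r_k-g^\lambda(\xi_k))\,\big|\,\mathcal F_k\big]\ge0. \tag{13}$$

To prove (a), we choose $\lambda$ by the counter of Mertens and Neyman [4]. Put $\lambda(c)=c^{-1-\beta}$ and $c_0=M$, and define

$$\lambda_k=\lambda(c_k),\qquad c_{k+1}=\max\{M,\ c_k+r_k-g^{\lambda_k}(\xi_k)+2\varepsilon\},$$

$$Z_k=g^{\lambda_k}(\xi_k)-\int_{c_k}^\infty\lambda(c)\,dc.$$

The increments of $c_k$ are bounded. As $c\to\infty$, both $\lambda'(c)$ and $dg^{\lambda(c)}/dc$ are $o(\lambda(c))$, the latter being $O(\lambda(c)c^{-\beta^2})$. So for large $M$ we have $|Z_k|\le2$, $Z_0\ge g^0_x-\varepsilon$, and

$$Z_{k+1}-Z_k\ge g^{\lambda_k}(\xi_{k+1})-g^{\lambda_k}(\xi_k)+\lambda_k(c_{k+1}-c_k)-\varepsilon\lambda_k.$$

By (13), $\mathbf E[Z_{k+1}-Z_k\,|\,\mathcal F_k]\ge\varepsilon\lambda_k$. It follows that $\mathbf Eg^{\lambda_k}(\xi_k)\ge g^0_x-\varepsilon$. It also follows that the expected number of $k$ with $c_k=M$ is at most $4/(\varepsilon\lambda(M))$. The definition of the counter gives

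$$r_k\ge g^{\lambda_k}(\xi_k)-2\varepsilon+(c_{k+1}-c_k)-2\cdot\mathbf 1\{c_{k+1}=M\}.$$

Summing, we obtain

$$\mathbf E\sum_{k<m}r_k\ge m(g^0_x-3\varepsilon)-\frac{8}{\varepsilon\lambda(M)}.$$

By (12), the first player guarantees $g^0_x-9\varepsilon$ for all large $n$. In the same way the second guarantees $g^0_x+9\varepsilon$. Hence the vectors $g^0$ converge to some $g$ as $\varepsilon\to0$, with $\|g^0-g\|\le9\varepsilon$. Since $\varepsilon$ is arbitrary, (a) follows.

To prove (b), let $G$ be the operator with zero gains. It is positively homogeneous, and it is the same for the original and the finite game. The equation for $z^\lambda$ gives $G^Ng^0=g^0$. Since $d=d(s)$ divides $N$, Lemma 1 with zero errors gives $G^dg^0=g^0$. Hence $G^dg=g$.

Put $h^t=G^jg$, where $j\ge0$ and $j\equiv-t\pmod d$. Then $h^{t-1}=Gh^t$. At a state $x$ of the first player, let $Y_x$ be the polytope of available transition probabilities. Call a control at step $t$ *conserving* if its transition vector maximizes $y\cdot h^t$ over $Y_x$. If the first player uses only conserving controls, then $h^t(x_t)$ is a submartingale against every opponent.

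The polytopes $Y_x$ have finitely many vertices, and $h^t$ takes finitely many values. So, for small $\varepsilon$ and $j\equiv-t\pmod d$, every maximizer of $y\cdot G^jg^0$ over $Y_x$ also maximizes $y\cdot h^t$.

When $j$ steps of a block remain, the continuation value multiplied by $\lambda/N$ tends to $G^jg^0$ as $\lambda\to0$. Since the $A'_x$ are finite, for small $\lambda$ the optimal controls in every block are conserving. Fix such a $\lambda$ with $\|g^\lambda-g\|\le10\varepsilon$, and use it in all blocks. This defines a conserving Markov strategy $\pi^\varepsilon$.

Suppose that the first player conserves up to time $t$ and follows $\pi^\varepsilon$ from $t$ to $t'$. Then $\mathbf Eg^\lambda(\xi_k)\ge g_x-10\varepsilon$ at the start of each block in this interval. Sum (13) over the complete blocks and use (12). The expected gain in the interval is at least

$$(t'-t)g_x-16\varepsilon t'-C_\varepsilon,$$

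where $C_\varepsilon$ may depend on $\omega$, but not on $t,t',x$ or the opponent.

Take a summable sequence of small numbers $\varepsilon_j$, and increasing times with $t_1=0$ and $t_j\ge j\sum_{i\le j}C_{\varepsilon_i}$ for $j\ge2$. Let $\pi^*$ follow $\pi^{\varepsilon_j}$ from $t_j$ to $t_{j+1}$. Its expected total gain up to time $n$ falls short of $ng_x$ by at most

$$\sum_{j:\,t_j<n}\big(16\varepsilon_j\min\{n,t_{j+1}\}+C_{\varepsilon_j}\big)=o(n).$$

The strategy $\sigma^*$ is constructed symmetrically. ∎

**6.** We now count frequencies at all positions, and determine exactly when they suffice.

**Theorem 3.** *For a stationary law $\mu$ of letters, the following statements are equivalent.*

(a) *The law $\mu$ is totally ergodic.*

(b) *In every game, $V_n(\omega)-V_n(\omega')=o(n)$ for any two schedules with frequencies $\mu$.*

(c) *In every game with finite control sets, $V_n(\omega)/n$ converges for every schedule with frequencies $\mu$.*

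*If they hold, Theorem 1 is also valid for words that are $\delta$-typical for $\mu$ letter by letter, with $\delta$ depending only on $s,I,\mu,\varepsilon$.*

PROOF. Assume (a). Consider words of growing length whose ordinary block frequencies tend to $\mu$. Any limit $\nu$ of their frequencies along the multiples of $D$ is invariant under the $D$-th power of the shift, and satisfies $\nu\le D\mu$. Ergodicity of that power gives $\nu=\mu$. So words that are typical enough letter by letter are $\delta$-typical syllable by syllable. Theorems 1 and 2 now give (b), (c) and the last assertion.

Suppose that (a) fails. It is enough to find a finite game and two schedules $\omega,\omega'$ that violate (b). Indeed, if (c) held, they would have different limit values. The schedule that follows them alternately on the intervals $(j!,(j+1)!]$ also has frequencies $\mu$. Changing one letter changes $V_n$ by at most $2$, so this schedule would have no limit value.

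We may let the gain be a function of the last $k$ letters. To arrange this, let the first player name the current letter at each step, and store the last $k$ names in the state. Impose a fine of $2k$ for a false name. A false name changes at most $k$ gains, each by at most $2$, so it is never profitable. The values of the two models differ by $O(k)$, and division by $2k+1$ restores the bound on the gains.

First let $\mu$ be ergodic, but not for the $m$-th power of the shift. Then the frequency of some word along the multiples of $m$ is not almost surely constant. Take two realizations with frequencies $\mu$ for which it differs. A process that counts time modulo $m$ and pays for these occurrences violates (b).

Now let $\mu$ be non-ergodic. There is a function $\varphi$ of $k$ consecutive letters, with $|\varphi|\le1$ and mean zero, whose limiting average $\varphi^*$ satisfies $\kappa=\int|\varphi^*|\,d\mu>0$.

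For each $l$, concatenate words of length $l$ in proportions within $1/l$, in total variation, of their distribution under $\mu$. Put first the words on which $\varphi$ has positive sum. This gives a word $u_l=u_l^+u_l^-$. As $l\to\infty$, its block frequencies tend to $\mu$. Moreover, the sum of $\varphi$ over $u_l^+$ minus its sum over $u_l^-$ is $(\kappa+o(1))|u_l|$.

Choose $t_l\ge|u_l|^8$ with $t_{l+1}\ge2t_l$. Fill the interval $(t_l,t_{l+1}]$ as follows, cutting the last piece if necessary:

- In $\omega$, repeat the word $u_l$.
- In $\omega'$, use pieces $(u_l^+)^R(u_l^-)^R$, where $R=\lceil t^{3/4}\rceil$ for the piece that starts after time $t$.

Such a piece has length between $t^{3/4}$ and $2t^{7/8}$. Both schedules therefore have frequencies $\mu$, and $\omega'$ has $O(n^{1/4})$ pieces before time $n$.

We use a variant of the game "hide or run" [17]. There are states $+$ and $-$, with gains $\varphi$ and $-\varphi$, and an absorbing state with gain $0$. Play starts in the state $+$. In the states $\pm$ the transitions are as follows.

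| | wait | throw |
|---|---|---|
| rest | stay | stay |
| hide | stay | change sign |
| run | change sign | absorption |

For the schedule $\omega$, let the second player throw independently with probability $n^{-1/2}$ at each step. The expected numbers of throws and of runs before absorption are each at most $\sqrt n$. So the state changes at most $2\sqrt n$ times in expectation. On each interval $(t_l,t_{l+1}]$, subtract from $\varphi$ its mean over a period. This alters the total gain by $o(n)$. What remains has sum $O(n^{1/8})$ over every subinterval of $[1,n]$. Hence $V_n(\omega)\le o(n)$ at the initial state.

For the schedule $\omega'$, let the first player seek the state $+$ during the repetitions of $u_l^+$, and the state $-$ during those of $u_l^-$. He rests when the state is the desired one. Otherwise he runs with probability $n^{-1/2}$ and hides with the remaining probability. Against any opponent, each attempt lasts at most $\sqrt n$ steps in expectation. It ends in absorption with probability at most $n^{-1/2}$, since the first throw ends it. There are $O(n^{1/4})$ attempts. Hence $V_n(\omega')\ge(\kappa-o(1))n$ at the initial state, and (b) fails. ∎

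REMARK. The transitions cannot in general be allowed to depend on the letter, since the first letter could then select an absorbing state. In Theorem 1(a) this restriction appears as the bound on $T_i-T_j$. Subadditivity alone gives no such theorem. For example, let $A=\operatorname{diag}(2,1/2)$ and let $B$ interchange the coordinates. The products $A^{2n+1}$ and $A^nBA^n$ have the same limiting frequencies, but their norms are $2^{2n+1}$ and $1$. Finally, our proof uses compactness and gives no explicit value of $\delta$.
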